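\documentclass[a4paper,twoside,11pt,reqno]{amsart}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sph}{\mathbb{S}}
\newcommand{\real}{\mathbf{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sh}{\textnormal{Sh}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{On the isoperimetric problem in products of high-dimensional spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
By a theorem of Barthe and Maurey, a hemisphere in one factor has the least perimeter among the sets of measure $1/2$ in $(\sph^d)^n$. We find, for large $d$ and uniformly in $n$, how far this extends and what replaces it. Write the measure as $\Phi(t)$, where $\Phi$ is the Gaussian distribution function and $t$ stays bounded, and put $\sigma=d(t^2-1)$. Up to errors in $\sigma$ that vanish as $d\to\infty$, the minimizers are exactly the caps in one factor for $\sigma<-9/4$. After that they depend on exactly $2,3,4,\dots$ coordinates, and for each fixed $k<n$ the passage from $k$ to $k+1$ takes place at
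$$
\sigma=2-\frac{17}{6}\left(\frac1k+\frac1{k+1}\right).
$$
In particular, for large $d$ the L\'evy--Gromov inequality tensorizes with no loss on an interval of measures that tends to $[\Phi(-1),\Phi(1)]$.
\end{abstract}

\maketitle

{\footnotesize
\noindent {\em 2020 Mathematics Subject Classification.} 49Q20; 60E15; 53C42.

\noindent {\em Key words.} Isoperimetric inequality. Products of spheres. Juntas. Local Bobkov inequality. Hypercontractivity.}

\section{Introduction}

Let $\sph^d$ be the unit sphere, and equip the Riemannian product $(\sph^d)^n$ with the uniform probability measure $\mu$. For a set $A$ of finite perimeter, denote by $dP$ the surface measure on its reduced boundary, normalized like $\mu$, and by $P(A)$ its total mass. Thus the Boolean function $f=2\cdot 1_A-1$ has $\E|\nabla f|=2P(A)$. Put
$$
I_{d,n}(v):=\min\{P(A):\mu(A)=v\},
$$
and call the minimizers \emph{isoperimetric sets}. If $\nu=(\nu_1,\dots,\nu_n)$ is the outer unit normal, the \emph{share} of the $j$-th coordinate in the boundary is
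$$
\Sh_j(A):=\frac1{P(A)}\int|\nu_j|^2\,dP .
$$
The shares add up to one. The $j$-th share vanishes exactly when the $j$-th influence of $f$ does, that is, when $A$ does not depend on $x_j$ up to a null set. We write $\varphi$ and $\Phi$ for the standard Gaussian density and distribution function, and $\I=\varphi\circ\Phi^{-1}$.

Ivanisvili and Zhang \cite{IZ} proved that the inequalities of Talagrand \cite{Tal} and of Eldan and Gross \cite{EG} hold on all powers of a positively curved space. These inequalities bound the perimeter from below, up to a constant, in terms of the measure and the influences. They leave open which sets are extremal, and how many coordinates such sets use. Spheres are the model case, and they offer two natural candidates. One is the \emph{dictator}, a cap in a single factor, of perimeter $I_{d,1}(v)$. The other is the \emph{majority} $\{\sum_j x_j\cdot e\le c\}$, whose perimeter tends to $\sqrt d\,\I(v)$ as $n\to\infty$. At measure $1/2$ the answer is classical.

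\begin{theorem}[\cite{BM}]
For all $d\ge2$ and $n\ge1$ we have $I_{d,n}\ge c_d\I$, where $c_d=\sqrt{2\pi}\,I_{d,1}(1/2)$. In particular, dictators of measure $1/2$ are isoperimetric.
\end{theorem}

Yu studies dimension-free isoperimetry near such a point of contact with the Gaussian profile in \cite{Yu2}, and as $v\to0$ in \cite{Yu1}. The case $d=1$ is equivalent to the problem in the solid cube; see Glaudo \cite{Gla}. There the minimizers for $n=3$ use one, two and then three coordinates as $v$ decreases from $1/2$ \cite{OAI}, while Milman \cite{Mil} showed that tubes around faces do not solve the problem for $n\ge10$.

Our main result says that for large $d$ the passage from dictator to majority happens in a window of width $O(1/d)$ around $\Phi(-1)=0.1586\ldots$, and that it happens one coordinate at a time. Put
$$
\sigma_0:=-\infty,\qquad \sigma_k:=2-\frac{17}{6}\left(\frac1k+\frac1{k+1}\right),\quad k\ge1 .
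$$
So $\sigma_1=-\frac94$, $\sigma_2=-\frac{13}{36}$, $\sigma_3=\frac{25}{72}$, and $\sigma_k\uparrow2$.

\begin{theorem}\label{thm:main}
For all $T,\delta>0$ there is $d_0$ such that the following holds for $d\ge d_0$, $n\ge1$ and $|t|\le T$. Put $\sigma=d(t^2-1)$, and let $A\subset(\sph^d)^n$ be any isoperimetric set of measure $\Phi(t)$.
\begin{enumerate}
\item Suppose that $\sigma\le2-\delta$, and let $k$ be the number of coordinates on which $A$ depends. Then $\sigma\ge\sigma_{k-1}-\delta$, and if $k<n$, also $\sigma\le\sigma_k+\delta$. Each of these $k$ coordinates satisfies $|k\,\Sh_j(A)-1|\le\delta$.
\item Suppose that $\sigma\ge2-\delta$. Then $\Sh_j(A)\le\frac1n+\delta$ for all $j$.
\end{enumerate}
\end{theorem}

Thus for $\sigma_{k-1}+\delta<\sigma<\sigma_k-\delta$ and every $n\ge k$, all isoperimetric sets depend on exactly $k$ coordinates. For $k=1$ they are the dictators, so the problem is solved exactly for $t^2<1-(\frac94+\delta)/d$. To our knowledge this is new already for $n=2$. We also obtain the profile.

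\begin{theorem}\label{thm:profile}
Fix $T>0$ and put $\sigma=d(t^2-1)$. As $d\to\infty$, uniformly in $n\ge1$ and $|t|\le T$,
$$
\frac{I_{d,n}(\Phi(t))}{\sqrt d\,\varphi(t)}=1+\frac{\F_n(\sigma)+o(1+|\sigma|)}{d^2},\qquad
\F_n(\sigma):=\min_{1\le k\le n}\left(\frac{\sigma-2}{4k}+\frac{17}{24k^2}\right).
$$
\end{theorem}

These results tell us how far the L\'evy--Gromov inequality tensorizes in high dimension.

\begin{corollary}\label{cor:LG}
Let $T,\delta>0$ and $d\ge d_0(T,\delta)$. Let $E_1,\dots,E_n$ be closed connected $d$-dimensional manifolds with Ricci curvature at least $d-1$. If $t^2\le1-(\frac94+\delta)/d$, then every $A\subset E_1\times\dots\times E_n$ of normalized volume $\Phi(t)$ satisfies
$$
P(A)\ge I_{d,1}(\Phi(t)).
$$
If $1-(\frac94-\delta)/d\le t^2\le T^2$, this inequality fails for some set in $\sph^d\times\sph^d$.
\end{corollary}

We do not compute $d_0$. For $k\ge2$ we do not prove that the minimizer is unique, or exactly symmetric in its $k$ coordinates. Each phase appears once $d$ is large enough, but we do not know whether all of them appear for one fixed $d$.

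The difficulty is that in the Gaussian limit $d=\infty$ all half-spaces are minimizers, and at $t^2=1$ they remain tied at order $1/d$. So the perimeter is needed to order $d^{-2}$, with errors independent of $n$. In Section \ref{sect:flat} we show that isoperimetric sets are nearly flat. Here we test the stability inequality with the components of the normal, as Barchiesi, Brancolini and Julin \cite{BBJ} do in Gauss space. In Section \ref{sect:second} we transport the problem to Gauss space, as in \cite{BM,Gla}. There the two tools of \cite{IZ}, the local Bobkov inequality and hypercontractivity, give the second-order term with its sharp constant. This shows that all but $k$ shares are small. In Section \ref{sect:junta} we show that they vanish, using an identity that holds for every coordinate on which the set depends, however weakly.

Throughout, $T$ is fixed, $|t|\le T$, $v=\Phi(t)$, $\sigma=d(t^2-1)$, and $d$ is large. The constants $C$ and the symbols $O,o$ are uniform in $n$, $t$, the isoperimetric set and all indices, and $o$ refers to $d\to\infty$.

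\section{Flatness of isoperimetric sets}\label{sect:flat}

Put $m=d-1$ and $\varepsilon=1/m$. From now on each sphere has radius $\sqrt m$. Then the Ricci curvature is $1$, the shares are unchanged, and the profile is $I:=I_{d,n}/\sqrt m$. We use the following known facts.

\begin{proposition}\label{prop:known}
Let $0<v<1$.
\begin{enumerate}
\item \cite{Mor,Rit} Isoperimetric sets of measure $v$ exist. The reduced boundary $\Sigma$ of such a set is smooth and has constant mean curvature $H=\dv_\Sigma\nu$. The set $\overline\Sigma\setminus\Sigma$ has Hausdorff dimension at most $nd-8$, and the area of $\Sigma$ in a ball of radius $r$ is at most $C_\Sigma r^{nd-1}$. Let $\av{\cdot}$ be the average over $\Sigma$, let $\mathrm{II}$ be the second fundamental form, and put $q=1+|\mathrm{II}|^2$. Then
\begin{equation}\label{ineq:stability}
\av{q\eta^2}\le\av{|\nabla\eta|^2}\qquad\textnormal{for }\eta\in C_c^\infty(\Sigma)\textnormal{ with }\av{\eta}=0.
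\end{equation}
\item \cite{Bay} The function $I$ is concave, $I(v)=I(1-v)$, and $I(v')\le I(v)+H(v'-v)$ for all $v'$.
\item \cite{Ros,MHH} Replacing each slice of a set along one factor by the cap of the same measure around a fixed pole does not increase the perimeter. This holds whatever the radii of the factors are.
\end{enumerate}
\end{proposition}

\begin{lemma}\label{lem:sym}
For every isoperimetric set there is another one, with the same measure and the same shares, that is invariant under the group $O(d)^n$ fixing the poles.
\end{lemma}

\begin{proof}
Symmetrize $A$ in each factor in turn, and call the result $A^*$. It is invariant and isoperimetric. If the $j$-th factor is dilated by $r_j$, the perimeter becomes $P_r=\int(\sum_j r_j^{-2}|\nu_j|^2)^{1/2}dP$. The function $r\mapsto P_r(A)-P_r(A^*)$ is nonnegative and vanishes at $(1,\dots,1)$. So its gradient vanishes there, which means that the shares agree.
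\end{proof}

We therefore fix an invariant isoperimetric set $A$ of measure $v$. Let $z_j$ be the signed distance from $x_j$ to the equator. Its density is proportional to $e^{-V}$, where $V(z)=-m\log\cos(z/\sqrt m)$. Put
$$
p_j:=V'(z_j)=\sqrt m\tan(z_j/\sqrt m),\qquad\textnormal{so that}\qquad V''(z_j)=1+\varepsilon p_j^2 .
$$
Remove from $\Sigma$ the points at which some $x_j$ is a pole. By invariance $\nu=\sum_jw_j\partial_{z_j}$, where $w:\Sigma\to\real^n$ satisfies $|w|=1$. With $\nabla$ and $\Delta$ taken on $\Sigma$, we have
\begin{gather}
\nabla z_i\cdot\nabla z_j=\delta_{ij}-w_iw_j,\qquad \Delta z_j=-p_j-Hw_j,\label{eq:z}\\
q=1+|\nabla w|^2+\varepsilon\sum_jp_j^2w_j^2,\qquad \Delta w_j+qw_j=(1+\varepsilon p_j^2)w_j.\label{eq:jacobi}
\end{gather}
Indeed, the ambient Laplacian of $z_j$ is $-p_j$ and its Hessian vanishes on $\nu$, which gives \eqref{eq:z}. The $j$-th orbit is an $m$-sphere of radius $\sqrt m\cos(z_j/\sqrt m)$. It contributes the principal curvature $-\varepsilon p_jw_j$ with multiplicity $m$, which gives the formula for $q$. Its angular variable $\zeta\in\sph^m$ satisfies
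\begin{equation}\label{eq:zeta}
\sum_a|\nabla\zeta_a|^2=1+\varepsilon p_j^2,\qquad \Delta\zeta_a=-(1+\varepsilon p_j^2)\zeta_a,\qquad \nabla\zeta_a\cdot\nabla w_j=0 .
\end{equation}
Finally, $\zeta_aw_j$ is the normal component of an infinitesimal rotation of the $j$-th factor. Hence it is annihilated by $\Delta+q$, and this is the last identity in \eqref{eq:jacobi}.

Let us justify integration by parts once and for all. By the area bound, the part of $\Sigma$ where some $x_j$ is within $r$ of a pole has area at most $C'_\Sigma r^{d-1}$. Hence $p_j\in L^l$ for $l<d-1$. Together with the dimension of the singular set, the usual covering argument then gives cutoffs $\chi_i\in C_c^\infty(\Sigma)$ with $0\le\chi_i\le1$, $\chi_i\to1$ and $\av{|\nabla\chi_i|^2}\to0$. So $\av{\dv X}=0$ for every smooth tangent field $X\in L^2$ with $\dv X\in L^1$. Next apply \eqref{ineq:stability} to $\chi_i\eta$ minus a suitable multiple of a fixed bump function. For $\eta=1$ this shows that $q\in L^1$. It also extends \eqref{ineq:stability} to all bounded smooth $\eta$ with $\av\eta=0$ and $\nabla\eta\in L^2$.

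Choose a unit vector $\omega\in\real^n$ with $\av w=|\av w|\,\omega$, and put
$$
\tau_j:=\omega_j^2,\qquad S_l:=\sum_j\tau_j^l .
$$
The norms $\|\cdot\|_l$ refer to the average $\av\cdot$.

\begin{lemma}\label{lem:flat}
We have $|H|\le C$, and $\|p_j\|_l\le C_l$ for each fixed $l$ once $d$ is large. Moreover,
$$
\|w-\omega\|_2+\|\nabla w\|_2\le C\varepsilon,\qquad \Big\|q-1-\varepsilon\sum_j\tau_jp_j^2\Big\|_1\le C\varepsilon^2 .
$$
Consequently $\av{w_j}=\omega_j+O(\varepsilon^2)$ and $\Sh_j(A)=\av{w_j^2}=\tau_j+O(\varepsilon^2)$.
\end{lemma}

\begin{proof}
Comparison with a dictator gives $P(A)\le C$. So Proposition \ref{prop:known}(2) with $v'=0,1$ gives $|H|\le C$. For even $l$, integrating $\dv(p_j^{l-1}\nabla z_j)$ gives
$$
\av{p_j^l}\le|H|\av{|p_j|^{l-1}}+l\av{p_j^{l-2}}+l\varepsilon\av{p_j^l},
$$
and the moment bounds follow from H\"older's inequality.

Apply \eqref{ineq:stability} to each $\zeta_a$ and add. By \eqref{eq:zeta} we get $\av q\le1+\varepsilon\av{p_j^2}$ for every $j$. Average these inequalities with weights $\tau_j$, and write $w_j^2-\tau_j=(w_j-\omega_j)^2+2\omega_j(w_j-\omega_j)$. By Cauchy--Schwarz,
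\begin{equation}\label{ineq:curvature}
\|\nabla w\|_2^2+\varepsilon\Big\|\sum_jp_j^2(w_j-\omega_j)^2\Big\|_1\le2\varepsilon\Big\|\sum_jp_j^2\omega_j(w_j-\omega_j)\Big\|_1\le C\varepsilon\|w-\omega\|_2 .
\end{equation}
On the other hand $q\ge1$, so \eqref{ineq:stability} applied to $w_j-\av{w_j}$ gives
$$
\|w-\omega\|_2^2=2(1-|\av w|)\le2(1-|\av w|^2)\le2\|\nabla w\|_2^2 .
$$
Thus $\|w-\omega\|_2\le C\varepsilon$, and every term in \eqref{ineq:curvature} is $O(\varepsilon^2)$. All the assertions follow.
\end{proof}

\section{The perimeter to second order}\label{sect:second}

In this section we prove Theorem \ref{thm:profile}. Let $\gamma$ be the standard Gaussian measure, $P_\gamma$ the Gaussian perimeter, and $h_l$ the monic Hermite polynomials. Let $z\mapsto y$ be the increasing map that sends the law of $z_j$ to the one-dimensional Gaussian measure $\gamma_1$. Define $b$ and $\rho$ by
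$$
(dy/dz)^2=(1+\varepsilon)(1+b(y)),\qquad\rho:=d^{1/100}.
$$
The following expansion is proved in Appendix \ref{appendix}.

\begin{proposition}\label{prop:transport}
We have $1\le dy/dz\le C\sqrt d\,e^{y^2/(2d)}$, and in particular $b\ge-1/d$. For $|y|\le2\rho$,
$$
b=\frac{h_2}{2d}+\frac{b_2}{d^2}+O(d^{-2.9}),\qquad b_2:=\frac16h_4+\frac98h_2+\frac34 .
$$
\end{proposition}

Take a smooth $\chi:\real\to[0,1]$ with $|\chi'|\le2$ that equals $1$ on $[-\rho,\rho]$ and vanishes outside $[-2\rho,2\rho]$. Put
$$
\tilde b:=\chi\left(\frac{h_2}{2d}+\frac{b_2}{d^2}-d^{-5/2}\right)-\frac{1-\chi}{d}.
$$
Then $\tilde b\le b$ and $\sup|\tilde b|=o(1)$. In the coordinates $y_1,\dots,y_n$, an invariant set $A$ becomes a set $B\subset\real^n$ with $\gamma(B)=\mu(A)$. If $N$ is the outer normal of $B$, then
\begin{equation}\label{ineq:truncated}
\frac{P(A)}{\sqrt{1+\varepsilon}}=\int\Big(\sum_j(1+b(y_j))N_j^2\Big)^{1/2}dP_\gamma\ \ge\ \tilde P(B):=\int\Big(\sum_j(1+\tilde b(y_j))N_j^2\Big)^{1/2}dP_\gamma .
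\end{equation}
We call $B$ \emph{flat in the direction $\omega$} if $\gamma(B)=v$ and $\int|N-\omega|^2dP_\gamma=O(d^{-2})$. Error terms for flat sets may depend on the constant in this bound.

\begin{lemma}\label{lem:excess}
If $A$ and $\omega$ are as in Section \ref{sect:flat}, then $B$ is flat in the direction $\omega$.
\end{lemma}

\begin{proof}
Put $a_j=w_j\,dz_j/dy_j$, so that $N\,dP_\gamma=a\,dP$. Then
$$
\int|N-\omega|^2dP_\gamma=2\int(|a|-a\cdot\omega)\,dP\le\int|a-\omega|^2dP\le C\|w-\omega\|_2^2+C\sum_j\tau_j\Big\|1-\frac{dz_j}{dy_j}\Big\|_2^2 .
$$
If $|y_j|\le2\rho$, then $0\le1-dz_j/dy_j\le C\varepsilon(1+p_j^2)$. Otherwise $|p_j|\ge|z_j|\ge\rho$, and this event has probability at most $\rho^{-200}\av{p_j^{200}}\le Cd^{-2}$. We conclude by Lemma \ref{lem:flat}.
\end{proof}

Write $y=s\omega+\xi$ with $\xi\perp\omega$, and let $\E$ be the Gaussian expectation in $\xi$. For a flat set $B$ with slices $B_\xi=\{s:s\omega+\xi\in B\}$, define $u$ by
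$$
\gamma_1(B_\xi)=v+\frac{\varphi(t)}{d}u(\xi).
$$
Then $\E u=0$. Let $u_l$ be the component of $u$ in the $l$-th Hermite level, and put $\Pi=\{s\le t\}$.

\begin{lemma}\label{lem:gauss}
If $B$ is flat, then
\begin{equation}\label{ineq:close}
\int_{B\triangle\Pi}|s-t|\,d\gamma=O(d^{-2}),\qquad\gamma(B\triangle\Pi)=O(d^{-1}),\qquad\E u^2=O(1),
\end{equation}
and
$$
P_\gamma(B)\ge\varphi(t)\left(1+\frac{\frac12\E u_2^2+\E u_3^2-o(1)}{d^2}\right).
$$
\end{lemma}

\begin{proof}
By the divergence theorem and the Gaussian isoperimetric inequality,
$$
\int_{B\triangle\Pi}|s-t|\,d\gamma=\varphi(t)-\int N\cdot\omega\,dP_\gamma\le\frac12\int|N-\omega|^2dP_\gamma .
$$
Also $\gamma_1(J)^2\le C\int_J|s-t|\,d\gamma_1$ for every $J\subset\real$, since the density is bounded. Applying this to the slices of $B\triangle\Pi$ gives \eqref{ineq:close}.

Let $Q_r$ be the Ornstein--Uhlenbeck semigroup on $\omega^\perp$. The local Bobkov inequality \cite{BL}, \cite[Theorem 8.5.3]{BGL} says that
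$$
\sqrt{\I(Q_rf)^2+|\nabla Q_rf|^2}\le Q_r\sqrt{\I(f)^2+|\nabla f|^2}
$$
for smooth $f$ with values in $[0,1]$. Take $f(\xi)=\int g(s\omega+\xi)\,d\gamma_1(s)$ with $g:\real^n\to[0,1]$ smooth. By Bobkov's inequality \cite{Bob} in the variable $s$ and Minkowski's inequality, the mean of the right side is at most $\int\sqrt{\I(g)^2+|\nabla g|^2}\,d\gamma$. Letting $g$ approximate $1_B$, we obtain for $r>0$
$$
P_\gamma(B)\ge\E\sqrt{\I(Q_rf)^2+|\nabla Q_rf|^2},\qquad f=v+\varphi(t)u/d .
$$
For $0<\alpha\le1$, $v+a\in[0,1]$ and $c\ge0$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\sqrt{\I(v+a)^2+c^2}=\varphi(t)-ta+\frac{c^2-a^2}{2\varphi(t)}+O(|a|^{2+\alpha}+c^{2+\alpha}).
\end{equation}
Fix $r$. By hypercontractivity, $Q_ru$ and $|\nabla Q_ru|\le Q_{r/2}|\nabla Q_{r/2}u|$ have $L^{2+\alpha}$ norms at most $C_r$ for some $\alpha=\alpha(r)>0$. Hence
$$
\frac{P_\gamma(B)}{\varphi(t)}\ge1+\frac1{2d^2}\sum_{l\ge1}(l-1)e^{-2lr}\,\E u_l^2-C_rd^{-2-\alpha}.
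$$
Keep the terms $l=2,3$, let $d\to\infty$, and then let $r\to0$.
\end{proof}

The coordinates $\xi_j$ have covariance $R_{ij}=\delta_{ij}-\omega_i\omega_j$. Let $\xi_j^{[l]}$ be the component of $\xi_j^l$ in the $l$-th Hermite level. Then
\begin{equation}\label{eq:hermite}
h_l(t\omega_j+\xi_j)=\sum_{i=0}^l\binom li\omega_j^{l-i}h_{l-i}(t)\,\xi_j^{[i]},\qquad\E\,\xi_i^{[l]}\xi_j^{[l]}=l!\,R_{ij}^l .
\end{equation}
For $l=1,2,3$ put $U_l=\sum_j\omega_j^{4-l}\xi_j^{[l]}$. The second formula gives
\begin{equation}\label{eq:norms}
\E U_1^2=S_3-S_2^2,\qquad\E U_2^2=2(S_2-2S_3+S_2^2),\qquad\E U_3^2=6(1-3S_2+3S_3-S_2^2).
\end{equation}

\begin{lemma}\label{lem:metric}
If $B$ is flat, then
$$
\frac{d^2(\tilde P(B)-P_\gamma(B))}{\varphi(t)}=\frac{\sigma S_2}4+\frac38-\frac{S_3}6-\frac{\E U_1^2}8-\frac{\E U_2^2}{32}-\E\Big[u\Big(\frac{5t}4U_2+\frac12U_3\Big)\Big]+o(1+|\sigma|).
$$
\end{lemma}

\begin{proof}
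For fixed $y$, the function $G(N)=(\sum_j(1+\tilde b(y_j))N_j^2)^{1/2}-|N|$ is homogeneous of degree one. On the unit sphere, its gradient and the operator norm of its Hessian are $O(\sup|\tilde b|)$. So for unit $N$ we have $G(N)=Z\cdot N+o(1)|N-\omega|^2$, where $Z=\nabla G(\omega)$, that is,
$$
Z_j=\omega_j\left(\frac{1+\tilde b(y_j)}{\sqrt{1+\bar b}}-1\right),\qquad\bar b:=\sum_j\tau_j\tilde b(y_j).
$$
Write $\dv_\gamma Z=\dv Z-y\cdot Z$. The divergence theorem on $B$ and on $\Pi$ gives
\begin{equation}\label{eq:two terms}
\tilde P(B)-P_\gamma(B)=\varphi(t)\,\E\Big[\sqrt{1+\bar b}-1\Big]_{s=t}+\int(1_B-1_\Pi)\dv_\gamma Z\,d\gamma+o(d^{-2}).
\end{equation}

Put $M=\sum_j\tau_jh_2(y_j)$. On $\{s=t\}$ we have $M=(t^2-1)S_2+2tU_1+U_2$ by \eqref{eq:hermite}. The expectation in \eqref{eq:two terms} equals
$$
\frac{\E M}{4d}+\frac1{d^2}\Big(\frac12\sum_j\tau_j\E b_2(y_j)-\frac{\E M^2}{32}+o(1)\Big).
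$$
Here $\E h_l(y_j)=\omega_j^lh_l(t)$. Since $t^2-1=\sigma/d$, we may replace $t^2$ by $1$ inside the bracket at the cost of $o(1+|\sigma|)$. As $h_4(\pm1)=-2$, this produces the first five terms of the lemma.

For the integral in \eqref{eq:two terms}, put $Y_j=\omega_j(\frac12h_2(y_j)-\frac14M)$. In the Sobolev space $W^{1,4}(\gamma)$ we have $\tilde b(y_j)=h_2(y_j)/(2d)+O(d^{-2})$ and $\bar b=M/(2d)+O(d^{-2})$. Therefore $Z_j-Y_j/d$ has norm $O(|\omega_j|d^{-2})$ in $W^{1,2}(\gamma)$. Recall that every vector field $X$ satisfies
$$
\int(\dv_\gamma X)^2d\gamma\le\sum_j\int(X_j^2+|\nabla X_j|^2)\,d\gamma .
$$
By \eqref{ineq:close}, we may thus replace $\dv_\gamma Z$ by $D/d$ with an error $O(d^{-5/2})$, where
$$
D(s,\xi):=\dv_\gamma Y=-\frac12\sum_j\omega_jh_3(y_j)-\frac12\sum_j\omega_j^3y_j+\frac s4M .
$$
This is a cubic polynomial of bounded $L^2(\gamma)$ norm. Expanding it in the $h_l(s)$, we get $D(s,\xi)-D(t,\xi)=(s-t)D_1$, where $D_1$ is quadratic and has bounded $L^2(\gamma)$ norm. By hypercontractivity all its moments are bounded. So H\"older's inequality and \eqref{ineq:close} give
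$$
\int_{B\triangle\Pi}|s-t||D_1|\,d\gamma\le Cd^{-3/2}\Big(\int|s-t|D_1^4\,d\gamma\Big)^{1/4}=O(d^{-3/2}).
$$
Hence the integral in \eqref{eq:two terms} is $\varphi(t)d^{-2}\,\E[uD(t,\cdot)]+o(d^{-2})$. By \eqref{eq:hermite},
$$
D(t,\xi)=\textnormal{const}-(t^2-1)U_1-\frac{5t}4U_2-\frac12U_3 .
$$
The constant contributes nothing to $\E[uD(t,\cdot)]$, and the term with $U_1$ contributes $O(|\sigma|/d)$.
\end{proof}

The two lemmas reduce our problem to minimizing, over probability vectors $\tau$, the polynomial
$$
F_\sigma(\tau):=\frac{\sigma-2}4S_2+\frac{11}6S_3-\frac98S_2^2 .
$$
If $\tau$ has $k$ entries equal to $1/k$, then $F_\sigma(\tau)=\frac{\sigma-2}{4k}+\frac{17}{24k^2}$.

\begin{proposition}\label{prop:bounds}
With $\tau$ as in Section \ref{sect:flat},
$$
F_\sigma(\tau)-o(1+|\sigma|)\le d^2\left(\frac{I(v)}{\sqrt{1+\varepsilon}\,\varphi(t)}-1\right)\le\F_n(\sigma)+o(1+|\sigma|).
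$$
\end{proposition}

\begin{proof}
Completing the squares,
\begin{equation}\label{ineq:squares}
\frac12\E u_2^2+\E u_3^2-\E\Big[u\Big(\frac{5t}4U_2+\frac12U_3\Big)\Big]\ge-\frac{25t^2}{32}\E U_2^2-\frac1{16}\E U_3^2,
\end{equation}
with equality for $u=\frac{5t}4U_2+\frac14U_3$. Again $t^2$ may be replaced by $1$. By \eqref{eq:norms},
$$
\frac{\sigma S_2}4+\frac38-\frac{S_3}6-\frac18\E U_1^2-\frac{13}{16}\E U_2^2-\frac1{16}\E U_3^2=F_\sigma(\tau).
$$
So the lower bound follows from \eqref{ineq:truncated} and Lemmas \ref{lem:excess}--\ref{lem:metric}.

For the upper bound, fix $k\le n$ and use only $k$ coordinates, with $\omega_j=k^{-1/2}$. Take $u=\frac{5t}4\tilde U_2+\frac14\tilde U_3$, where $\tilde U_l\in C_c^\infty(\omega^\perp)$ has mean zero and is close to $U_l$ in $W^{1,2}(\gamma)$. The set $B=\{\Phi(s)\le f(\xi)\}$, with $f=v+\varphi(t)u/d$, is flat. By \eqref{eq:taylor},
$$
P_\gamma(B)=\E\sqrt{\I(f)^2+|\nabla f|^2}=\varphi(t)\left(1+\frac{\E|\nabla u|^2-\E u^2+o(1)}{2d^2}\right).
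$$
The coordinates $y_j$ have Gaussian tails on $\partial B$, and
$$
0\le b-\tilde b\le Cd^{-5/2}+Cd\,e^{y^2/d}1_{\{|y|\ge\rho\}}.
$$
So \eqref{ineq:truncated} is an equality up to $o(d^{-2})$ for this set. Apply Lemma \ref{lem:metric} and let $\tilde U_l\to U_l$. By the equality case of \eqref{ineq:squares}, we get the upper bound with $\frac{\sigma-2}{4k}+\frac{17}{24k^2}$ in place of $\F_n(\sigma)$. This suffices, because restricting the minimum in $\F_n$ to $k\le K$ changes it by $O((1+|\sigma|)/K)$.
\end{proof}

\begin{lemma}\label{lem:simplex}
Every probability vector $\tau\in\real^n$ satisfies $F_\sigma(\tau)\ge\F_n(\sigma)$. Suppose that a sequence of triples $(n,\sigma,\tau)$ satisfies $F_\sigma(\tau)\le\F_n(\sigma)+o(1+|\sigma|)$. Then along a subsequence $\sigma\to\sigma_*\in[-\infty,\infty]$, and one of the following holds.
\begin{enumerate}
\item[(a)] For some fixed $k$, there are $k$ entries of $\tau$ that tend to $1/k$. Moreover $\sigma_*\ge\sigma_{k-1}$, and either $n=k$ or $\sigma_*\le\sigma_k$.
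\item[(b)] We have $\max_j\tau_j\to0$ and $\sigma_*\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that for every $k\ge1$,
\begin{equation}\label{ineq:bollobas}
S_3-\Big(\frac1k+\frac1{k+1}\Big)S_2+\frac1{k(k+1)}\ge0 .
\end{equation}
This is Bollob\'as's inequality \cite{Bol} between the edge and triangle densities of a complete multipartite graph. Take a minimizer of the left side with the smallest support. When $\tau_i+\tau_j$ and the other entries are fixed, the left side is affine in $\tau_i\tau_j$. So two unequal positive entries could be merged at no cost. Hence the positive entries all equal some $1/l$, and the left side is $(\frac1l-\frac1k)(\frac1l-\frac1{k+1})\ge0$.

Let $\Lambda$ be the function on $[0,1]$ that agrees with $x^2$ at $0$ and at the points $1/k$, and is affine between consecutive ones. By \eqref{ineq:bollobas} we have $S_3\ge\Lambda(S_2)$, so
$$
F_\sigma(\tau)\ge\Psi_\sigma(S_2),\qquad\Psi_\sigma(x):=\frac{\sigma-2}4x+\frac{11}6\Lambda(x)-\frac98x^2 .
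$$
The function $\Psi_\sigma$ is strictly concave on each $[\frac1{k+1},\frac1k]$, and $\frac1n\le S_2\le1$. This proves the first assertion.

Now pass to a subsequence along which $\sigma$, $1/n$, $S_2$ and $S_3$ have limits. If $\sigma_*=-\infty$, then $S_2\to1$, and (a) holds with $k=1$. If $\sigma_*=\infty$, then $\sum_j(\tau_j-\frac1n)^2=S_2-\frac1n\to0$, so either (a) holds with $k=n$ or (b) holds.

If $\sigma_*$ is finite, then $x=\lim S_2$ minimizes $\Psi_{\sigma_*}$ on $[\lim\frac1n,1]$, and $S_3\to\Lambda(x)$. By strict concavity, $x=0$ or $x=1/k$. If $x=0$, then $\Psi_{\sigma_*}(1/l)\ge0$ for all $l$, which gives (b). If $x=1/k$, then $\sum_j\tau_j(\tau_j-S_2)^2=S_3-S_2^2\to0$. So all but $o(1)$ of the mass lies on entries equal to $\frac1k+o(1)$, and there are $k$ such entries. Comparing $k$ with $k\pm1$ gives the bounds on $\sigma_*$ in (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:profile}]
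Combine Proposition \ref{prop:bounds} with the first assertion of Lemma \ref{lem:simplex}, and note that $m(1+\varepsilon)=d$.
\end{proof}

\section{Exact juntas}\label{sect:junta}

In this section we prove Theorem \ref{thm:main}. We return to the hypersurface $\Sigma$ of Section \ref{sect:flat}, and put
$$
\lambda:=m(H^2-1),\qquad\Gamma(x):=(\lambda-3-8S_2)x+11x^2 .
$$
The point of the next lemma is that it needs no lower bound on $\tau_j$.

\begin{lemma}\label{lem:balance}
Suppose that $\tau_i$ is bounded below by a positive constant and that $\Sh_j(A)>0$. Then $\Gamma(\tau_i)=\Gamma(\tau_j)+o(1+|\lambda|)$.
\end{lemma}

\begin{proof}
\emph{Step 1: Gaussian moments.} On $\Sigma$ put $\xi_a=p_a+H\omega_a$ for $1\le a\le n$. Let $W$ be a fixed monomial in some of these variables. Integrating $\dv(W\nabla z_a)$ and using \eqref{eq:z} and Lemma \ref{lem:flat}, we get
$$
\av{\xi_aW}=\sum_cR_{ac}\av{\partial_cW}+o(1).
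$$
By induction on the degree, $\av W=\E W+o(1)$, where under $\E$ the vector $\xi$ is Gaussian with covariance $R$, as before. Put
$$
f_a=(\xi_a^2-R_{aa})-2H\omega_a\xi_a,\qquad g_a=\tfrac12(\xi_a^2-R_{aa})-2H\omega_a\xi_a,\qquad\bar f=\sum_c\tau_cf_c .
$$
Then $p_a^2=1+(H^2-1)\tau_a+f_a$, and
$$
\E\xi_af_c=-2H\omega_cR_{ac},\qquad\E g_af_c=R_{ac}^2+4H^2\omega_a\omega_cR_{ac}=\E g_cf_a .
$$
Summing over $c$ gives
\begin{align}
\E\xi_a(f_a-\bar f)&=-2H\omega_a(1-2\tau_a+S_2),\label{eq:moment1}\\
\E g_a(f_a-2\bar f)&=1-7\tau_a^2+6\tau_aS_2+O(|H^2-1|).\label{eq:moment2}
\end{align}

\emph{Step 2: the normal to first order.} Let $(g,f)$ be one of the pairs $(\xi_a,\xi_a)$ and $(g_a,f_a)$. Obtain $\tilde g$ from $g$ by replacing $p_a$ with $\rho\tanh(p_a/\rho)$. Then $|\tilde g|+|\nabla\tilde g|\le C\rho^2$. By \eqref{eq:z} and Lemma \ref{lem:flat}, in every fixed $L^l$ we have
$$
\tilde g=g+o(1),\qquad\Delta\tilde g=-f+o(1).
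$$
For any index $c$, we have $\av{(w_c-\av{w_c})\Delta\tilde g}=\av{\tilde g\Delta w_c}$. By \eqref{eq:jacobi} and Lemma \ref{lem:flat},
$$
\Big\|\Delta w_c-\varepsilon\Big(p_c^2-\sum_l\tau_lp_l^2\Big)w_c\Big\|_1=O(\varepsilon^2),\qquad\|w_c-\av{w_c}\|_2=O(\varepsilon).
$$
Since $\E g=0$, it follows that
\begin{equation}\label{eq:first order}
\av{(w_c-\av{w_c})f}=-\varepsilon\omega_c\,\E g(f_c-\bar f)+o(\varepsilon).
\end{equation}
Integrating $\Delta z_a$ and $\dv(p_a\nabla z_a)$ gives
$$
\av{p_a}=-H\av{w_a},\qquad\av{p_a^2}=-H\av{p_aw_a}+\av{(1+\varepsilon p_a^2)(1-w_a^2)}.
$$
By \eqref{eq:first order} and \eqref{eq:moment1}, $\av{p_aw_a}=-H\tau_a+2\varepsilon H\tau_a(1-2\tau_a+S_2)+o(\varepsilon)$. Hence
\begin{equation}\label{eq:second moment}
\av{p_a^2}=1+\varepsilon\big(\lambda\tau_a+1-3\tau_a+4\tau_a^2-2\tau_aS_2+o(1+|\lambda|)\big).
\end{equation}

\emph{Step 3: the normalized components.} By \eqref{eq:jacobi},
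$$
\av{|\nabla w_j|^2-qw_j^2}=-\av{(1+\varepsilon p_j^2)w_j^2}<0 ,
$$
so \eqref{ineq:stability} forces $\av{w_j}\ne0$. Put $\psi_c=w_c/\av{w_c}$ for $c\in\{i,j\}$, and $\eta=\psi_j-\psi_i$. The assumption on $\tau_i$ gives $|\psi_i|\le C$ and $\|\psi_i-1\|_2+\|\nabla\psi_i\|_2\le C\varepsilon$. Since $\av\eta=0$, \eqref{ineq:stability} and \eqref{eq:jacobi} give
$$
0\le\av{|\nabla\eta|^2-q\eta^2}=-\av{(1+\varepsilon p_j^2)\eta^2}-\varepsilon\av{(p_j^2-p_i^2)\psi_i\eta}.
$$
Therefore $\|\eta\|_2\le C\varepsilon$, however small $w_j$ is. Again by \eqref{eq:jacobi},
\begin{equation}\label{eq:wronskian}
\dv(\psi_i\nabla\eta-\eta\nabla\psi_i)=\varepsilon(p_j^2-p_i^2)\psi_i\psi_j .
\end{equation}
Multiply this by $\tilde g$ and integrate by parts twice:
$$
\varepsilon\av{\tilde g(p_j^2-p_i^2)\psi_i\psi_j}=\av{\eta(\psi_i\Delta\tilde g+2\nabla\psi_i\cdot\nabla\tilde g)}=-\av{\eta f}+o(\varepsilon).
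$$
The left side is $\varepsilon\,\E g(f_j-f_i)+o(\varepsilon)$. Together with \eqref{eq:first order} for $c=i$, this yields
\begin{equation}\label{eq:psi}
\av{(\psi_c-1)f}=-\varepsilon\,\E g(f_c-\bar f)+o(\varepsilon),\qquad c\in\{i,j\}.
\end{equation}

\emph{Step 4: conclusion.} Integrating \eqref{eq:wronskian} gives $\av{(p_j^2-p_i^2)\psi_i\psi_j}=0$. Write
$$
\psi_i\psi_j=1+(\psi_i-1)+(\psi_j-1)+(\psi_i-1)(\psi_j-1).
$$
The last term contributes at most $C\|\psi_i-1\|_4\|\psi_j-1\|_2=O(\varepsilon^{3/2})$. The function $p_j^2-p_i^2$ differs from $f_j-f_i$ by a constant. So \eqref{eq:psi} and the symmetry of $\E g_af_c$ give
\begin{align*}
\av{p_j^2}-\av{p_i^2}&=\varepsilon\,\E(g_j-g_i)(f_i+f_j-2\bar f)+o(\varepsilon)\\
&=\varepsilon\,\E g_j(f_j-2\bar f)-\varepsilon\,\E g_i(f_i-2\bar f)+o(\varepsilon).
\end{align*}
By \eqref{eq:moment2} and \eqref{eq:second moment}, $\av{p_a^2}-\varepsilon\,\E g_a(f_a-2\bar f)=1+\varepsilon\big(\Gamma(\tau_a)+o(1+|\lambda|)\big)$. The lemma follows.
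\end{proof}

\begin{lemma}\label{lem:H}
We have $\lambda\le\sigma+1+o(1+|\sigma|)$.
\end{lemma}

\begin{proof}
Passing to the complement if necessary, we may assume by Proposition \ref{prop:known}(2) that $t\le0\le H$. Fix $0<\theta<1$, and put $t'=t-\theta/d$ and $v'=\Phi(t')$. The function $\F_n$ is increasing, and $\varphi(t)-\varphi(t')\le|t'|(v-v')$. So Theorem \ref{thm:profile}, used with $T+1$ in place of $T$, gives
$$
H\le\frac{I(v)-I(v')}{v-v'}\le\sqrt{1+\varepsilon}\,|t'|+\frac{o(1+|\sigma|)}{\theta d}.
$$
Square, multiply by $m$, and let $\theta\to0$ slowly. We get $mH^2\le dt^2+o(1+|\sigma|)$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that one of the two assertions fails along a sequence with $d\to\infty$. By Lemma \ref{lem:sym} we may take the sets to be invariant. By Proposition \ref{prop:bounds}, Lemma \ref{lem:simplex} applies, and we pass to the subsequence it provides. Recall that $\Sh_j(A)=\tau_j+o(1)$.

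Consider assertion (2). In case (b), and in case (a) with $n=k$, it holds for large $d$. In the remaining case $\sigma_k\ge\sigma_*\ge2-\delta$. Then $1/k<\delta$, and it holds again.

Consider assertion (1). Here $\sigma_*<2$, so we are in case (a). It remains to show that $A$ depends on no coordinate besides the $k$ whose shares tend to $1/k$. This is clear if $n=k$, so assume that $\sigma_*\le\sigma_k$. Suppose that, for infinitely many $d$, another coordinate $j$ has $\Sh_j(A)>0$. We have $\tau_j\to0$, $S_2\to1/k$, and $\tau_i\to1/k$ for some $i$. Lemma \ref{lem:balance} gives
$$
\frac1k\Big(\lambda-3+\frac3k\Big)=o(1+|\lambda|),
$$
so $\lambda\to3-3/k$. By Lemma \ref{lem:H}, $\sigma_*\ge2-3/k$. This contradicts
$$
\sigma_k-\Big(2-\frac3k\Big)=\frac1{6k}-\frac{17}{6(k+1)}<0 .\qedhere
$$
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:LG}]
By the L\'evy--Gromov inequality \cite[Appendix C]{Gro}, the profile of each $E_j$ is at least $I_{d,1}$. Under this condition, the comparison theorem of Barthe \cite{Bar} and Ros \cite{Ros} says that the profile of the product is at least $I_{d,n}$. If $\sigma\le-\frac94-\delta$, then Theorem \ref{thm:main}, with $T=1$ and with $\delta/2$ in place of $\delta$, gives $k=1$. So $I_{d,n}(v)=I_{d,1}(v)$. If $\sigma\ge-\frac94+\delta$, then $\F_1(\sigma)-\F_2(\sigma)=\frac18(\sigma+\frac94)$. So $I_{d,2}(v)<I_{d,1}(v)$ for large $d$, by Theorem \ref{thm:profile}.
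\end{proof}

\appendix

\section{Proof of Proposition \ref{prop:transport}}\label{appendix}

Let $\kappa e^{-V}$ be the density of $z$. Then $\kappa\to(2\pi)^{-1/2}$ and $dy/dz=\kappa e^{-V(z)}/\varphi(y)$. By symmetry it is enough to prove the estimates for $y\le0$.

Since $V''\ge1$, the Bakry--Ledoux inequality \cite{BL} says that a half-line of measure $\Phi(y)$ has boundary measure at least $\varphi(y)$. This means that $dy/dz\ge1$. For the upper bound put $c=\cos(z/\sqrt m)$. Integrating $\cos^m\ge\cos^m|\sin|$ gives
$$
e^{-y^2/2}\ge\Phi(y)\ge\kappa\sqrt m\,c^d/d .
$$
Hence $e^{-V(z)}=c^{d-1}\le C\sqrt d\,e^{-(1-1/d)y^2/2}$, as required.

For the expansion, put
$$
\tilde z(y)=y-\varepsilon\,\frac{y^3+3y}{12}+\varepsilon^2\Big(\frac{y^5}{480}+\frac{y^3}{24}+\frac y{32}\Big),\qquad|y|\le3\rho .
$$
In this range $V'(z)=z+\frac13\varepsilon z^3+\frac2{15}\varepsilon^2z^5+O(\varepsilon^3\rho^7)$, and substitution gives
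$$
\frac{\tilde z''}{\tilde z'}-V'(\tilde z)\tilde z'+y=O(\varepsilon^3\rho^7).
$$
So $\kappa e^{-V(\tilde z)}\tilde z'/\varphi(y)$ is constant up to a factor $1+O(\varepsilon^3\rho^8)$. Since $V(z)\ge z^2/2$, both measures give mass $O(e^{-4\rho^2})$ to the complement of the range considered. Hence the constant may be taken to be $1$.

For $-2\rho\le y\le0$, the distribution function of $z$ at the point $\tilde z(y)$ is therefore $\Phi(y)(1+O(\varepsilon^3\rho^8))$. As $\varphi/\Phi$ is bounded below on $(-\infty,1]$ and $dy/dz\ge1$, we get $z(y)=\tilde z(y)+O(\varepsilon^3\rho^8)$. Consequently
$$
\Big(\frac{dy}{dz}\Big)^2=\frac{1+O(\varepsilon^3\rho^9)}{\tilde z'(y)^2}=1+\varepsilon\,\frac{y^2+1}2+\varepsilon^2\Big(\frac{y^4}6+\frac{y^2}8+\frac18\Big)+O(\varepsilon^3\rho^9).
$$
The coefficient of $\varepsilon^2$ is $b_2$. Dividing by $1+\varepsilon$ and using $\varepsilon/(1+\varepsilon)=1/d$ completes the proof.

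\end{document}
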